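\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{braket}
\usepackage{mathpazo}
\usepackage[hidelinks]{hyperref}

\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\tr}[1]{\textnormal{tr}\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtr}{d_{\mathrm{tr}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{openquestion}{Open Question}
\numberwithin{equation}{section}

\title{A short proof of the single-copy lower bound for product testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
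\maketitle

\begin{abstract}
Beckey, Coffman, Shlosberg, Schatzki, and Leditzky proved that adaptive single-copy measurements need $\Omega(d^{n/4})$ samples to test whether an $n$-qudit pure state is product across some cut. We give a short proof from first principles by changing the hard instances. Our yes-instance is a product of two states with random phases, and our no-instance is the same state after a fixed circuit of controlled-$Z$ gates. Both look maximally mixed, by a collision count inserted into a hybrid argument of Akresh and Beckey. The no-instance is at the largest possible distance from the property for \emph{every} choice of phases. The proof needs no Haar random states, symmetric subspace, permutation operators, or concentration of measure. It gives an explicit constant for all $n,d\geq 2$ and for every distance parameter at which the problem is non-vacuous.
\end{abstract}

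\tableofcontents

\section{Introduction}
Some properties of a quantum state are exponentially cheaper to test when several copies can be measured jointly. Purity is the standard example: a constant number of SWAP tests suffices, whereas an algorithm that measures a $d$-dimensional state one copy at a time needs $\Omega(\sqrt d)$ copies~\cite{CCHL22}.

Product testing shows the same behaviour. For a pure state $\ket{\psi}\in(\mathbb{C}^d)^{\otimes n}$, \textit{multipartite product} (MP) testing asks whether $\ket\psi$ is a product of $n$ single-qudit states, and \textit{bipartite product} (BP) testing asks whether it is product across at least one cut. With joint measurements, these tasks take $O(1/\eps^2)$ copies~\cite{HM10} and $O(n/\eps^2)$ copies~\cite{HLM17}, respectively, in the following sense.

\begin{definition}[$\eps$-tester]\label{def:tester}
An $\eps$-tester for a set $\PC$ of pure states receives $T$ copies of a pure state $\ket\psi$. It accepts with probability at least $2/3$ if $\ket\psi\in\PC$. It accepts with probability at most $1/3$ if $\ket\psi$ is $\eps$-far from $\PC$, meaning at trace distance at least $\eps$ from every element of $\PC$.
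\end{definition}

The main theorem of Beckey, Coffman, Shlosberg, Schatzki, and Leditzky~\cite[Thms.~1.1 and~4.4]{BCSSL25} states that a single-copy BP tester needs $\Omega(d^{n/4})$ copies. We reprove it in three steps.
\begin{enumerate}
\item \textbf{One ensemble.} Split the qudits into two halves, and put each half in a uniform superposition with random phases. Single-copy measurements cannot distinguish this product state $\ket\psi$ from the maximally mixed state with few samples.
\item \textbf{One unitary.} The same then holds for $U\ket\psi$, for any fixed unitary $U$, because the maximally mixed state is unitarily invariant.
\item \textbf{Distance with certainty.} For an explicit $U$, the state $U\ket\psi$ is always far from BP. A tester must therefore distinguish $\ket\psi$ from $U\ket\psi$.
\end{enumerate}

\subsection{Results}

\begin{theorem}[BP Testing Lower Bound, Thm.~\ref{thm:BP} Restated]\label{thm:intro}
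Let $n,d\geq2$ and $0<\eps\leq\sqrt{1-1/d}$. Every $\eps$-tester for bipartite productness on $(\mathbb{C}^d)^{\otimes n}$ that makes $T$ single-copy measurements, adaptive or not, satisfies
\begin{align}
T>\sqrt{d^{\lfloor n/2\rfloor}/6}.
\end{align}
\end{theorem}

This is the $\Omega(d^{n/4})$ bound of Ref.~\cite{BCSSL25}. That work also rounds $n/2$ when $n$ is odd, and the rounding is unavoidable if the constant is to be independent of $d$. For larger $\eps$, no state is $\eps$-far from BP. We justify both points in Sec.~\ref{sec:remarks}. The $\Omega(\sqrt{d/n})$ bound of Ref.~\cite{BCSSL25} for MP testing also follows, in the stronger form $\Omega(\sqrt d)$ (Corollary~\ref{cor:MP}).

The earlier proofs known to us compare a Haar random state with a product of two Haar random states. They have two parts.

The first part is indistinguishability. It starts from the formula expressing Haar moments as sums of permutation operators. Ref.~\cite[Lemma~3.3]{BCSSL25} bounds the resulting double sum by an induction using double cosets, and Liu and Wei~\cite{LW25} had obtained an equivalent inequality with tensor network diagrams. Harrow~\cite{Har23} had proved a weaker bound for the larger class of measurements with positive partial transpose (PPT). The simplest earlier treatment, and the closest to ours, is the two-party PPT bound of Akresh and Beckey~\cite{AB26}. They replace the copies by maximally mixed states one at a time, and transpose the copy being replaced. To bound one step, they factor the symmetric projector over cosets, turn the transposed swaps into maximally entangled projectors, prove positivity by a commutation argument, and compute the traces. A further decomposition handles the product ensemble. We keep their replace-and-transpose argument (Proposition~\ref{prop:mixed}). With our ensemble, one step comes down to the uniqueness of a fraction in lowest terms (Lemma~\ref{lem:conj}).

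The second part shows that a Haar random state is usually far from product. Both Ref.~\cite{BCSSL25} and Ref.~\cite{AB26} import a concentration theorem for the largest Schmidt coefficient~\cite{HLW06,AS17}. For $n$ parties, it must also be made uniform in the size of the cut and summed over all cuts~\cite[Prop.~4.2]{BCSSL25}. Our construction has no exceptional states, and this part reduces to the unitarity of the Fourier matrix and Cauchy--Schwarz (Lemma~\ref{lem:far}).

Our contribution is thus the pair of instances $\ket\psi$, $U\ket\psi$ and the two short lemmas it permits. These draw on familiar ideas. Random phase states are a standard substitute for Haar random states~\cite{NKM14,JLS18}. Partial transposition was combined with collision counting in Ref.~\cite{AGL24}. Lemma~\ref{lem:far} adapts the fact that measuring all but two adjacent vertices of a graph state in the computational basis leaves a maximally entangled pair~\cite{HEB04,ZDBS19}.

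\section{Preliminaries}
\subsection{States and Distances}
We write $\psi\coloneqq\ketbra\psi\psi$. Complex conjugates and transposes are taken in the computational basis, so $\overline\psi=\psi^{\top}$. The maximally mixed state of $n$ qudits is $\rho_{mm}\coloneqq\mathbb I/d^n$. We denote by $\BC_n$ the set of pure states that are product across $S:S^c$ for some $\emptyset\neq S\subsetneq[n]$, and by $\MC_n$ the set of fully product pure states.

The trace distance is $\dtr(\sigma,\tau)\coloneqq\frac12\|\sigma-\tau\|_1$. It is unchanged when both states are tensored with a third, and it bounds $|\tr{M(\sigma-\tau)}|$ whenever $0\leq M\leq\mathbb I$. For pure states, $\dtr(\phi,\psi)=(1-|\langle\phi|\psi\rangle|^2)^{1/2}$.

\subsection{Single-copy Measurements}
\begin{definition}[Single-copy Algorithm]\label{def:alg}
In round $t\in[T]$, having seen outcomes $s_1,\dots,s_{t-1}$, a single-copy algorithm measures the $t$-th copy with a POVM $\{E_{s_1\cdots s_{t-1}s}\}_s$ on $(\mathbb C^d)^{\otimes n}$ and obtains an outcome $s_t$. It accepts if $s_1\cdots s_T$ lies in a set $L$. On input $\rho_1\otimes\dots\otimes\rho_T$, it therefore accepts with probability $\tr{M(\rho_1\otimes\dots\otimes\rho_T)}$, where its \emph{acceptance operator} is
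\begin{align}\label{eq:M}
M\coloneqq\sum_{s_1\cdots s_T\in L}E_{s_1}\otimes E_{s_1s_2}\otimes\dots\otimes E_{s_1\cdots s_T}.
\end{align}
\end{definition}

Random coins can be included in the outcomes, and for continuous outcomes the sum is an integral. Summing over all strings instead of $L$, last outcome first, gives $\mathbb I$. Hence every acceptance operator satisfies $0\leq M\leq\mathbb I$.

\section{Hardness of Distinguishing Product Phase States from the Maximally Mixed State}
Let $A$ consist of the first $\lfloor n/2\rfloor$ qudits and $B$ of the rest. Their dimensions are $a\coloneqq d^{\lfloor n/2\rfloor}$ and $b\coloneqq d^{\lceil n/2\rceil}\geq a$. We label the computational basis by $\ket{x,y}$, with $x\in\mathbb Z_d^A$ and $y\in\mathbb Z_d^B$.

\begin{definition}[Product Phase State]
A \emph{product phase state} is a state of the form
\begin{align}
\ket\psi=d^{-n/2}\sum_{x,y}z_xw_y\ket{x,y},\qquad |z_x|=|w_y|=1.
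\end{align}
It is product across $A:B$. Throughout, $\E$ denotes the average over such states when the $a+b$ variables $z_x,w_y$ are independent and uniform on the unit circle.
\end{definition}

We first show that the complex conjugate of $\psi$ looks maximally mixed, even to someone who holds $t$ copies of $\psi$ and may measure everything jointly.

\begin{lemma}[A Conjugate Copy Looks Maximally Mixed]\label{lem:conj}
For $t\geq0$, the states
\begin{align}
\sigma_t\coloneqq\E\big[\psi^{\otimes t}\otimes\overline\psi\,\big]\qquad\text{and}\qquad\tau_t\coloneqq\E\big[\psi^{\otimes t}\big]\otimes\rho_{mm}
\end{align}
satisfy $\dtr(\sigma_t,\tau_t)\leq 2t/a$.
\end{lemma}
\begin{proof}
To each of the $N=d^{n(t+1)}$ basis labels $u=(x^1,y^1,\dots,x^{t+1},y^{t+1})$, attach the monomials
\begin{align}
P_u\coloneqq z_{x^1}w_{y^1}\cdots z_{x^t}w_{y^t}\qquad\text{and}\qquad Q_u\coloneqq z_{x^{t+1}}w_{y^{t+1}}.
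\end{align}
Conjugating a phase inverts it, so the amplitude of $\ket\psi^{\otimes t}\otimes\ket{\overline\psi}$ at $u$ is $N^{-1/2}P_u/Q_u$. A product of integer powers of the variables has mean zero unless all its exponents vanish. Therefore
\begin{align}\label{eq:entries}
\bra u\sigma_t\ket v=\frac1N\,\mathbf 1\!\left[\frac{P_u}{Q_u}=\frac{P_v}{Q_v}\right],\qquad
\bra u\tau_t\ket v=\frac1N\,\mathbf 1\big[P_u=P_v\text{ and }Q_u=Q_v\big],
\end{align}
where the equalities in brackets are formal identities in the variables.

Call $u$ \emph{reduced} if $P_u/Q_u$ is in lowest terms. For reduced $u$, the two conditions in Eq.~\eqref{eq:entries} are equivalent. Indeed, $P_uQ_v=P_vQ_u$ forces $Q_u$ to divide $Q_v$, and both have degree two, so $Q_u=Q_v$ and $P_u=P_v$. Thus the Hermitian matrix $\sigma_t-\tau_t$ vanishes on every reduced row and column. Writing $\Pi$ for the projector onto the other labels, we get
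\begin{align}
\sigma_t-\tau_t=\Pi\sigma_t\Pi-\Pi\tau_t\Pi.
\end{align}
Both terms on the right are positive semi-definite. All diagonal entries in Eq.~\eqref{eq:entries} equal $1/N$, so the trace of each term is the fraction $\delta$ of labels that are not reduced. Hence $\dtr(\sigma_t,\tau_t)\leq\delta$. Finally, a label fails to be reduced exactly when $x^{t+1}\in\{x^1,\dots,x^t\}$ or $y^{t+1}\in\{y^1,\dots,y^t\}$, so $\delta\leq t/a+t/b\leq2t/a$.
\end{proof}

For a single-copy algorithm, a copy of $\overline\psi$ is as good as a copy of $\psi$, since the algorithm can transpose the POVM that it applies to that copy. We exploit this through the hybrid argument of Ref.~\cite{AB26}.

\begin{proposition}[Random Product Phase State versus Maximally Mixed]\label{prop:mixed}
The acceptance operator $M$ of any $T$-round single-copy algorithm satisfies
\begin{align}
\Big|\,\E\,\tr{M\psi^{\otimes T}}-\tr{M\rho_{mm}^{\otimes T}}\Big|\leq\frac{T(T-1)}{a}.
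\end{align}
\end{proposition}
\begin{proof}
Let $p_t\coloneqq\E\,\tr{M\big(\psi^{\otimes t}\otimes\rho_{mm}^{\otimes(T-t)}\big)}$, and fix $0\leq t<T$. The transpose of a POVM is a POVM. So transposing all POVM elements of round $t+1$ gives another single-copy algorithm, with some acceptance operator $0\leq M'\leq\mathbb I$. Using $\tr{E\psi}=\tr{E^\top\overline\psi}$ and $\tr{E\rho_{mm}}=\tr{E^\top\rho_{mm}}$ in each term of Eq.~\eqref{eq:M}, we find
\begin{align}\label{eq:step}
p_{t+1}-p_t=\tr{M'\Big((\sigma_t-\tau_t)\otimes\rho_{mm}^{\otimes(T-t-1)}\Big)}.
\end{align}
Lemma~\ref{lem:conj} gives $|p_{t+1}-p_t|\leq2t/a$. Summing over $t$ gives $|p_T-p_0|\leq T(T-1)/a$.
\end{proof}

\section{Hardness of Single-copy Product Testing}
To obtain the no-instances, apply a controlled-$Z$ gate between every qudit of $A$ and every qudit of $B$. With $\omega\coloneqq e^{2\pi\mathrm i/d}$, this is the diagonal unitary
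\begin{align}
U\ket{x,y}\coloneqq\omega^{\left(\sum_{i\in A}x_i\right)\left(\sum_{j\in B}y_j\right)}\ket{x,y}.
\end{align}
Every cut is crossed by one of these gates, and one gate is enough.

\begin{lemma}[Every No-instance is Far From $\BC_n$]\label{lem:far}
For every product phase state $\ket\psi$, the state $U\ket\psi$ is $\sqrt{1-1/d}$-far from $\BC_n$.
\end{lemma}
\begin{proof}
Let $\ket\phi$ be product across a non-trivial cut. Some $i\in A$ and $j\in B$ lie on opposite sides of this cut, since otherwise all qudits would lie on the same side. Fix the digits of the other $n-2$ qudits to a string $r$. The remaining amplitudes of $\ket\phi$ and $U\ket\psi$ form $d\times d$ matrices $F_r$ and $G_r$, respectively, with rows indexed by $k=x_i$ and columns by $l=y_j$.

Because the cut separates $i$ from $j$, we have $F_r=\ketbra{f_r}{g_r}$ for some unnormalized vectors, and $\sum_r\|f_r\|^2\|g_r\|^2=\langle\phi|\phi\rangle=1$. As for $G_r$, the phase $z_x$ now depends only on $k$, and $w_y$ only on $l$. So, for integers $c,c'$ determined by $r$,
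\begin{align}
(G_r)_{kl}=d^{-n/2}\,z_xw_y\,\omega^{(k+c)(l+c')}=d^{-n/2}\,\alpha_k\,\omega^{kl}\,\beta_l\qquad\text{with }|\alpha_k|=|\beta_l|=1.
\end{align}
The Fourier matrix $(\omega^{kl}/\sqrt d)_{k,l}$ is unitary, so $G_r$ is $d^{-(n-1)/2}$ times a unitary. Cauchy--Schwarz over the $d^{n-2}$ strings $r$ now gives
\begin{align}
|\bra\phi U\ket\psi|=\Big|\sum_r\bra{f_r}G_r\ket{g_r}\Big|\leq d^{-(n-1)/2}\sum_r\|f_r\|\,\|g_r\|\leq d^{-(n-1)/2}\,d^{(n-2)/2}=\frac1{\sqrt d}.
\end{align}
Hence $\dtr(\phi,U\psi U^\dagger)\geq\sqrt{1-1/d}$.
\end{proof}

\subsection{Exponential Lower Bound for BP Testing}

\begin{theorem}[BP Testing Lower Bound]\label{thm:BP}
Let $n,d\geq2$ and $0<\eps\leq\sqrt{1-1/d}$. Every single-copy $\eps$-tester for $\BC_n$, adaptive or not, uses $T>\sqrt{d^{\lfloor n/2\rfloor}/6}$ copies.
\end{theorem}
\begin{proof}
Let $q$ be the probability that the tester accepts $\rho_{mm}^{\otimes T}$. Every product phase state lies in $\BC_n$ and is accepted with probability at least $2/3$. By Proposition~\ref{prop:mixed},
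\begin{align}
q\geq\frac23-\frac{T(T-1)}a.
\end{align}
Now apply $U$ to each copy before handing it to the tester; that is, replace each POVM element $E$ by $U^\dagger EU$. This single-copy algorithm still accepts $\rho_{mm}^{\otimes T}$ with probability $q$. By Lemma~\ref{lem:far}, it accepts every product phase state with probability at most $1/3$. By Proposition~\ref{prop:mixed} again,
\begin{align}
q\leq\frac13+\frac{T(T-1)}a.
\end{align}
Together these give $T(T-1)\geq a/6$, and so $T>\sqrt{a/6}$.
\end{proof}

\subsubsection{Remarks on the Scope of the Bound}\label{sec:remarks}
The proof is now complete, and it does not depend on the following remarks.

\paragraph{The range of $\eps$.} Across the cut $\{1\}:\{2,\dots,n\}$, every pure state has a squared Schmidt coefficient of at least $1/d$. It is therefore within distance $\sqrt{1-1/d}$ of $\BC_n$. For larger $\eps$, a tester has nothing to reject.

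\paragraph{Odd $n$.} For even $n$ the bound is $d^{n/4}/\sqrt6$. For odd $n$ it is $d^{(n-1)/4}/\sqrt6$, which is $\Omega(d^{n/4})$ for each fixed $d$. The argument of Ref.~\cite[Sec.~4.1]{BCSSL25} uses the same split of the qudits and gives the same exponent.

No larger power of $d$ is possible. By Ref.~\cite{ALL22}, the purity of a $K$-dimensional state can be estimated to additive error $\eta$, with probability at least $2/3$, from $O(\max\{1/\eta^2,\sqrt K/\eta\})$ single-copy measurements. A state in $\BC_n$ has a pure marginal on some set $S$ with $1\leq|S|\leq\lfloor n/2\rfloor$. For an $\eps$-far state, every such marginal has largest eigenvalue, and hence purity, at most $1-\eps^2$. Estimate each of these purities with $\eta=\eps^2/3$, taking the median of $O(n)$ runs. For fixed $n$ and $\eps$, this yields a tester that uses $O(\sqrt{d^{\lfloor n/2\rfloor}})$ copies.

\paragraph{PPT testers.} The operator $M'$ in Eq.~\eqref{eq:step} is the partial transpose of $M$ on copy $t+1$, and with this reading the equation holds for any $M$. Thus Proposition~\ref{prop:mixed} needs only that the partial transpose of $M$ on each single copy lies between $0$ and $\mathbb I$. Conjugating $M$ by $U^{\otimes T}$ preserves this condition: the partial transpose is conjugated by the same tensor product, with $\overline U$ in place of $U$ on the transposed copy. So Theorem~\ref{thm:BP} also holds for the PPT testers of Refs.~\cite{Har23,AB26}.

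\subsection{Lower Bound for MP Testing}
The MP bound follows from the case $n=2$ by padding, a step that applies equally to the earlier two-party bounds.

\begin{corollary}[MP Testing Lower Bound]\label{cor:MP}
Let $n,d\geq2$ and $0<\eps\leq\sqrt{1-1/d}$. Every single-copy $\eps$-tester for $\MC_n$, adaptive or not, uses $T>\sqrt{d/6}$ copies.
\end{corollary}
\begin{proof}
For a two-qudit state $\ket\chi$, the largest overlap of $\ket\chi\otimes\ket0^{\otimes(n-2)}$ with a state in $\MC_n$ equals the largest overlap of $\ket\chi$ with a state in $\BC_2$. Appending $\ket0^{\otimes(n-2)}$ to each copy therefore turns the tester into a single-copy $\eps$-tester for $\BC_2$. Now apply Theorem~\ref{thm:BP} with $n=2$.
\end{proof}

\section{Conclusions and Future Directions}
The exponential lower bound for single-copy BP testing rests on two elementary properties of product phase states. A conjugate copy looks maximally mixed unless two basis labels collide, and one fixed circuit entangles all of these states across all cuts. The resulting dependence on $d$ is optimal for fixed $n$ and $\eps$. However, the matching tester in Sec.~\ref{sec:remarks} examines each cut separately, so it does not settle the following question of Ref.~\cite{BCSSL25} as $n$ grows.

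\begin{openquestion}[Dependence on the Number of Qudits]
For fixed $d$ and $\eps$, do $O(d^{n/4})$ single-copy measurements suffice to test $\BC_n$?
\end{openquestion}

\end{document}
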